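\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\KL{\mathsf{KL}}
\def\EE{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\OO{\mathcal{O}}
\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}
\def\F{\mathcal{F}}
\def\Reg{\mathcal{R}}
\def\one{\mathbf{1}}

\title{On Effective Sample Size and the Exact Price of Exploration\\ in Adaptive Importance Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much regret an adaptive importance sampler must incur when all it knows about the target is a lower bound $\rho$ on the effective sample size (ESS) fraction of a partition into $K$ cells. We determine the minimax cumulative Kullback--Leibler regret over $T$ iterations, including its leading constant. If every cell meets the bound, the answer is $(K-1)\log T/\log\frac1{1-\rho}+\OO(\log\log T)$. If only the optimal proposal as a whole meets it, the answer is asymptotic to $2\sqrt{(\rho^{-1}-1)KT\log K/e}$ as $K\to\infty$ with $T\ge K^2$. These are two members of a one-parameter family of problems, and we find the constant for each member. The upper bounds are attained by Posee, a sampler that needs two moments of the weights and no knowledge of their scale. The lower bounds hold for arbitrary proposals, including those that refine the partition adaptively.
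\end{abstract}

\section{Introduction}

Importance sampling (IS) approximates a target $\pi(x)=f(x)/Z$, whose normalising constant $Z$ is unknown, by drawing from a proposal $q$ and weighting each draw by $w(x)=f(x)/q(x)$. The usual measure of the quality of $q$ is the effective sample size (ESS) \citep{owen}. As a fraction of the number of draws, it converges to
\begin{align*}
\frac{\EE_q[w(X)]^2}{\EE_q[w(X)^2]}\in[0,1].
\end{align*}
Adaptive importance sampling (AIS) uses earlier evaluations of $f$ to build a sequence of proposals $q_1,q_2,\ldots$.

\citet{lu} formulate AIS as an online learning problem. The space is divided into $K$ cells, the sampler learns how much probability to give to each, and its regret is the excess of $\KL(\pi\|q_t)$ over the loss of the best such proposal $q^*$. Their algorithm, Daisee, has cumulative regret $\OO(\sqrt T(\log T)^{3/4})$. This bound needs sub-Gaussian weights with known variance factors, and its constant diverges when a cell becomes nearly empty while its variance factor stays fixed. Their hierarchical algorithm, HiDaisee, judges a partition by a different standard: it splits cells until each has a high ESS. The ESS involves only two moments, is unchanged when $f$ is rescaled, and places no restriction on the masses of the cells. This suggests a question. \emph{If a partition is only known to have a good ESS, how much does it cost to learn its cell probabilities?}

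The answer depends on what is promised to have a good ESS. The table gives the leading term of the minimax cumulative regret for three readings of the promise.
\begin{center}
\begin{tabular}{ll}
\toprule
ESS fraction at least $\rho$ for & Minimax regret\\
\midrule
every cell separately & $(K-1)\log T\big/\log\frac{1}{1-\rho}$\\[3pt]
the optimal proposal $q^*$ & $2\,(K/e)^{1/2}\big((\rho^{-1}-1)\,T\log K\big)^{1/2}$\\[3pt]
some choice of cell probabilities & $\frac32\,(K/e)^{1/3}\big((\rho^{-1/2}-1)\,T\log K\big)^{2/3}$\\
\bottomrule
\end{tabular}
\end{center}
The first line holds for each $K\ge2$ up to $\OO(\log\log T)$. At the customary threshold of $50\%$ it reads $(K-1)\log_2T$. The other two lines give the correct order for each $K\geq2$, and the correct constant as $K\to\infty$, uniformly in $T\ge K^2$. In every case the leading term comes from cells that appear to be empty but may not be, so it is a price of exploration. The cost of estimating the masses that have been found does not enter the constant.

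We attain these values with \emph{PrOportional sampling with Scale-free Exploration and Exploitation} (Posee), and prove matching lower bounds for all adaptive samplers. This also supplies two things that \citet{lu} left open, namely lower bounds on the regret and guarantees without sub-Gaussianity. Finally, we show that if the good partition is itself unknown, the factor $K-1$ in the first line becomes at least $2^{K-2}$.

\section{Related Work}

The closest work after \citet{lu} is that of \citet{pedramfar}. They obtain polylogarithmic cumulative regret for the same divergence, with a lower bound of constant order, and conclude that sampling needs almost no exploration. In their model a draw returns the logarithm of a cell's mass plus noise, which is taken to be bounded for this divergence, and the warm-up iterations are not charged. One draw therefore determines a mass up to a bounded factor. An importance weight can instead be zero in a cell that holds most of the target, and this is what drives our results. \citet{ji} study KL-regularised bandits, which correspond to the reverse divergence. \citet{wang} select arms in proportion to their merit under an $\ell_1$ loss, with merits bounded away from zero.

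When the loss is the variance of an integral estimate, regret of order $K^{1/3}T^{2/3}$, suitably normalised, appears in stratified sampling \citep{carpentier} and in online variance reduction \citep{borsos}. Mixing a proposal with a safe component goes back to \citet{hesterberg}, and \citet{delyon} let the weight of that component decay with time. Posee is a mixture of this type, with a separate weight for each cell that depends on how often the cell has been sampled.

Several of our ideas come from the bandit literature. A scale-free moment condition is used to obtain logarithmic regret by \citet{lattimore}, who assumes bounded kurtosis. Our constant $\log\frac1{1-\rho}$ is the divergence from a point mass at zero to a Bernoulli law, as one would expect from \citet{lai} and \citet{burnetas}. Hiding mass in a rare atom is a standard way to prove lower bounds for heavy tails or unknown ranges \citep{bubeck,hadiji,genalti,do}, and the powers of $K$ and $T$ in Theorem~\ref{thm:mean} are those found by \citet{bubeck} for heavy-tailed bandits. These papers concern the search for a best arm. We know of no earlier minimax analysis of AIS under ESS conditions.

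\section{Posee}

We use the setting of \citet{lu}. The space $\X\subseteq\mathbb R^d$ is partitioned into cells $\X_1,\ldots,\X_K$ with $K\ge2$. Each cell carries a probability density $g_a$ that is positive on $\X_a$ and zero elsewhere. The target is $f\ge0$ with $0<Z<\infty$, and we write $Z_a=\int_{\X_a}f$ and $\pi_a=Z_a/Z$. A draw $x\sim g_a$ has local weight $Y_a=f(x)/g_a(x)$, whose mean is $Z_a$.

Let $N_{at}$ be the number of draws from cell $a$ \emph{before} iteration $t$, and let $\hat Z_{at}$ be the average of their local weights, or $0$ if there are none. Set $\hat\pi_{at}=\hat Z_{at}/\sum_j\hat Z_{jt}$, or $1/K$ if the denominator vanishes. Given a boost function $\delta:\{0,1,\ldots\}\to(0,\frac1{2K}]$, Posee uses the proposal $q_t=\sum_aq_{at}g_a$ with
\begin{align}
q_{at}=(1-D_t)\,\hat\pi_{at}+\delta(N_{at}),\qquad D_t=\sum_j\delta(N_{jt})\le\tfrac12 .
\label{eq:proposal}
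\end{align}

\begin{algorithm}[t]
\begin{algorithmic}[1]
\STATE \textbf{Input:} local proposals $g_1,\ldots,g_K$, unnormalised target $f$, boost function $\delta$
\FOR{$t=1$ \TO $T$}
\STATE Form $q_{1t},\ldots,q_{Kt}$ by \eqref{eq:proposal} and choose a cell $A_t$ with these probabilities
\STATE Draw $x_t\sim g_{A_t}$ and add $f(x_t)/g_{A_t}(x_t)$ to the running average of cell $A_t$
\ENDFOR
\end{algorithmic}
\caption{Posee}
\end{algorithm}

Daisee adds a confidence width to $\hat Z_{at}$ before normalising. Posee adds its boost afterwards, so it behaves identically on $f$ and on any positive multiple of $f$. The boost is also much smaller than a confidence width in the long run. Its only task is to rescue a cell whose mass has been missed almost entirely, since a moderate underestimate is soon corrected by proportional sampling.

\section{Minimax Formalisation and Analysis}

Let $q^*=\sum_a\pi_ag_a$. The regret at iteration $t$ and the cumulative regret are
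\begin{align*}
R_t=\KL(\pi\|q_t)-\KL(\pi\|q^*),\qquad \Reg_T(f)=\sum_{t=1}^T\EE[R_t].
\end{align*}
Every iteration is charged, including the first $K$. For proposals of the form $\sum_aq_{at}g_a$ we have $R_t=\sum_a\pi_a\log(\pi_a/q_{at})$.

The ESS fraction of cell $a$ is $\rho_a=Z_a^2/\EE[Y_a^2]$, with $\rho_a=1$ if $Z_a=0$. The relative variance of its weights is $v_a=1/\rho_a-1$. Throughout, $\rho\in(0,1)$ is fixed. For $0<\theta<\infty$ define
\begin{align*}
\F_\theta(\rho)=\Big\{f:\sum_a\pi_a\rho_a^{-\theta}\le\rho^{-\theta}\Big\},\qquad
\F_\infty(\rho)=\Big\{f:\min_a\rho_a\ge\rho\Big\}.
\end{align*}
The condition $\theta=\infty$ is the one HiDaisee aims for. By the law of large numbers, a leaf that is sampled infinitely often and never split at threshold $\rho$ has $\rho_a\ge\rho$. The proposal $\sum_aq_ag_a$ has inverse ESS fraction $\sum_a\pi_a^2/(\rho_aq_a)$. This equals $\sum_a\pi_a/\rho_a$ at $q^*$, and its minimum is $(\sum_a\pi_a\rho_a^{-1/2})^2$. The three lines of the table are therefore $\theta=\infty$, $1$ and $\frac12$. On every one of these classes, Jensen's inequality gives
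\begin{align}
\KL(\pi\|q^*)\le\sum_a\pi_a\log(1/\rho_a)\le\log(1/\rho).
\label{eq:jensen}
\end{align}

To analyse Posee we may take $Z=1$. Generate in advance an independent iid stream of local weights for each cell. Let $\Y_a$ be the $\sigma$-field of stream $a$, and $\Y$ that of all the streams. If $\pi_a>0$, let $r_{a,n}$ be the average of the first $n$ weights divided by $\pi_a$, with $r_{a,0}=0$, and put
\begin{align*}
\tilde r_{a,n}=\max\Big\{r_{a,n},\ \min\Big\{1,\frac{\delta(n)}{5\pi_a}\Big\}\Big\}.
\end{align*}
If $\pi_a=0$, put $r_{a,n}=\tilde r_{a,n}=1$. Let $L_{a,n}=\#\{t\le T:N_{at}=n\}$ and $\psi(r)=r-1-\log r\geq0$. Since $\psi$ decreases on $(0,1]$,
\begin{align}
\psi(\tilde r_{a,n})\le\psi(r_{a,n}),\qquad\text{and}\qquad
\psi(\tilde r_{a,n})\le\log^+\frac{5\pi_a}{\delta(n)}\quad\text{if }r_{a,n}\le1 .
\label{eq:psi}
\end{align}
The first lemma splits the regret of one iteration over the cells. The second bounds how long each estimate stays in use.

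\begin{lemma}\label{lem:round}
For every $t$ and every $\lambda\in(0,\frac32]$, Posee satisfies
$R_t\le D_t+D_t^2+\sum_a\pi_a\psi(\lambda\tilde r_{a,N_{at}})$.
\end{lemma}
\begin{proof}
Drop the time indices and write $\delta_a=\delta(N_{at})$. Let $s=\lambda\sum_a\pi_a\tilde r_a$ and $M=\max\{s,1/e\}$. We claim that $\hat\pi_a+\delta_a\ge\lambda\pi_a\tilde r_a/M$ whenever $\pi_a>0$. If $\tilde r_a=r_a$, then $\hat\pi_a=\pi_ar_a/\sum_j\pi_jr_j\ge\lambda\pi_ar_a/s$. Otherwise $\lambda\pi_a\tilde r_a/M\le\frac{3e}{10}\delta_a\le\delta_a$. This proves the claim. As $q_a\ge(1-D)(\hat\pi_a+\delta_a)$, we get
\begin{align*}
R_t\le-\log(1-D)+\log M-\sum_a\pi_a\log(\lambda\tilde r_a).
\end{align*}
Now use $\log M\le s-1$, and $-\log(1-D)\le D+D^2$ for $D\le\frac12$.
\end{proof}

\begin{lemma}\label{lem:wait}
Under \eqref{eq:jensen}, there is a constant $C$ depending only on $\rho$ such that
\begin{align*}
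\EE[L_{a,n}\mid\Y]\le\frac1{\delta(n)},\qquad \pi_a\EE[L_{a,n}\mid\Y_a]\le2+\frac C{r_{a,n}} .
\end{align*}
\end{lemma}
\begin{proof}
Cell $a$ is chosen at most once while its count equals $n$, so
\begin{align}
\EE\Big[\sum_{t\le T}\one\{N_{at}=n\}\,q_{at}\ \Big|\ \Y\Big]\le1 .
\label{eq:once}
\end{align}
The first bound follows from $q_{at}\ge\delta(n)$. For the second, assume $\pi_ar_{a,n}>0$ and let $U_a=\sum_{j\ne a}\pi_j\sup_kr_{j,k}$. While $N_{at}=n$ we have $q_{at}\ge\frac12\pi_ar_{a,n}/(\pi_ar_{a,n}+U_a)$, so $\pi_a\EE[L_{a,n}\mid\Y]\le2+2U_a/r_{a,n}$. The variable $U_a$ is independent of $\Y_a$. By Lemma~\ref{lem:conc}(ii) in Appendix~\ref{app:conc} and \eqref{eq:jensen}, its mean is at most $4+2\log(1/\rho)$.
\end{proof}

Taking $\lambda=1$ in Lemma~\ref{lem:round} gives
\begin{align}
\Reg_T(f)\le H+\sum_aQ_a,\qquad
H=\EE\sum_{t\le T}(D_t+D_t^2),\qquad
Q_a=\sum_{n\ge0}\EE\big[\pi_a\psi(\tilde r_{a,n})L_{a,n}\big].
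\label{eq:decomp}
\end{align}

\subsection{A bound on the ESS of every cell}

Write $I=\log\frac1{1-\rho}$ and $v=1/\rho-1$.

\begin{theorem}\label{thm:cell}
Run Posee with $\delta(n)=\frac1{2K}\min\{1,(n+1)^3(1-\rho)^n\}$. For every $\gamma>1$ there is a constant $C=C(K,\rho,\gamma)$ such that, for all $T\ge16$ and all $f\in\F_\infty(\rho)$,
\begin{align}
\Reg_T(f)\le\sum_a\Big[\frac1I\log\min\Big\{T,\frac1{\pi_a}\Big\}+\frac{\gamma v_a}2\log^+(T\pi_a)\Big]+C\log\log T .
\label{eq:instance}
\end{align}
Moreover, with a constant $C'=C'(K,\rho)$,
\begin{align}
\sup_{f\in\F_\infty(\rho)}\Reg_T(f)\le\frac{(K-1)\log T}{I}+C'\log\log T .
\label{eq:worst}
\end{align}
\end{theorem}
\begin{proof}
Fix $\eta\in(0,\frac13]$ with $(1+\eta)(1-\eta)^{-4}\le\gamma$. Constants $C$ depend only on $K,\rho,\gamma$ and may change from line to line. Put $T_a=\min\{T,1/\pi_a\}$ and $\ell_a=\log^+(T\pi_a)$, so that $\log T_a+\ell_a=\log T$. We bound the terms of \eqref{eq:decomp} in turn.

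\textbf{Bounding $H$.} By Lemma~\ref{lem:wait},
\begin{align*}
\EE\sum_tD_t^2\le K\sum_{a,n}\delta(n)^2\,\EE[L_{a,n}]\le K^2\sum_n\delta(n)\le C.
\end{align*}
Next, $\EE\sum_tD_t=\sum_{a,n}\delta(n)\EE[L_{a,n}]$. On $\{r_{a,n}>\frac12\}$, Lemma~\ref{lem:wait} and $L_{a,n}\le T$ give $\EE[L_{a,n}\mid\Y_a]\le CT_a$. Hence
\begin{align*}
\delta(n)\EE[L_{a,n}]\le\Prob(r_{a,n}\le\tfrac12)+\min\{1,\ CT_a(n+1)^3e^{-In}\}.
\end{align*}
The probabilities sum to at most $C$ by Lemma~\ref{lem:conc}(iii). So do the minima over $n\ge(\log T_a+3\log\log T)/I$. Bounding each remaining minimum by $1$ gives
\begin{align}
H\le\frac1I\sum_a\log T_a+C\log\log T .
\label{eq:H}
\end{align}

\textbf{Bounding $Q_a$ on $\{r_{a,n}\le1-\eta\}$.} Lemma~\ref{lem:conc}(iii) with $x=(n+1)^{-2}$ and $s=n+1$ gives
\begin{align*}
\Prob\big(r_{a,n}\le(n+1)^{-2}\big)\le e\,(1-\rho+e^{-n-1})^n\le C(1-\rho)^n .
\end{align*}
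Apply the first bound of Lemma~\ref{lem:wait} on this event and the second on its complement. Since $\Prob(r_{a,n}\le1-\eta)$ decays exponentially in $n$,
\begin{align*}
\EE\big[\pi_aL_{a,n}\one\{r_{a,n}\le1-\eta\}\big]\le\frac{C(1-\rho)^n}{\delta(n)}+C(n+1)^2\,\Prob(r_{a,n}\le1-\eta)\le\frac C{(n+1)^3}.
\end{align*}
By \eqref{eq:psi}, $\psi(\tilde r_{a,n})\le C(n+1)$ when $r_{a,n}\le1$. Therefore
\begin{align}
\sum_n\EE\big[\pi_a\psi(\tilde r_{a,n})L_{a,n}\one\{r_{a,n}\le1-\eta\}\big]\le C .
\label{eq:low}
\end{align}

\textbf{Bounding $Q_a$ on $\{r_{a,n}>1-\eta\}$.} Here $n\ge1$, and $\psi''(r)=r^{-2}$ gives $\psi(\tilde r_{a,n})\le(r_{a,n}-1)^2/(2(1-\eta)^2)$. Choose an integer $n_1\ge4v/\eta^2$ such that $K\delta(n)\le\eta$ for all $n\ge n_1$. Call an iteration \emph{early} if some cell has count below $n_1$, and \emph{late} otherwise. Given $\Y$, the expected number of early iterations is at most $K\sum_{n<n_1}1/\delta(n)\le C$. By Lemma~\ref{lem:conc}(i), they contribute at most $C\,\EE\sup_{k\ge1}(r_{a,k}-1)^2\le C$.

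In a late iteration with $N_{at}=n$,
\begin{align*}
q_{at}\ge\frac{(1-\eta)\pi_ar_{a,n}}{\pi_ar_{a,n}+U_a'},\qquad U'_a=\sum_{j\ne a}\pi_j\sup_{k\ge n_1}r_{j,k}.
\end{align*}
The variable $U_a'$ is independent of $\Y_a$, and $\EE[U_a']\le(1+\eta)(1-\pi_a)$ by Lemma~\ref{lem:conc}(i). If $L'_{a,n}$ counts these iterations, \eqref{eq:once} shows that $\pi_a\EE[L'_{a,n}\mid\Y_a]\le(1+\eta)/(1-\eta)^2$ on $\{r_{a,n}>1-\eta\}$. Each count $1\le n\le T\pi_a$ thus contributes at most $\gamma v_a/(2n)$. All larger counts together occupy at most $T$ iterations, so they contribute at most $CT\pi_a\,\EE\sup_{k>T\pi_a}(r_{a,k}-1)^2\le C$. With \eqref{eq:low}, this gives
\begin{align}
Q_a\le\tfrac12\gamma v_a\ell_a+C .
\label{eq:Q}
\end{align}
Equations \eqref{eq:decomp}, \eqref{eq:H} and \eqref{eq:Q} prove \eqref{eq:instance}.

\textbf{The worst case.} Since $I=\log(1+1/v)<1/v$, we can fix $\gamma>1$ with $\zeta:=1/I-\gamma v>0$. Order the cells so that $\pi_1\ge\pi_2\ge\cdots$, whence $T_1\le K$. Let $c_0=\zeta/(3\gamma vK^2)$.

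If $\pi_2\ge c_0$, then cells $1$ and $2$ together contribute at most $\gamma v\log T+C\le(\log T)/I+C$ to \eqref{eq:instance}. Every other cell contributes at most $(\log T)/I$, and \eqref{eq:worst} follows.

If $\pi_2<c_0$, we use the freedom in $\lambda$ to remove the term of cell $1$. Write $u=\tilde r_{1,N_{1t}}$. When $u<\frac23$, take $\lambda=1$. The terms of cell $1$ in these iterations are covered by \eqref{eq:low}. When $u\ge\frac23$, take $\lambda=1/u$, so that the term of cell $1$ vanishes. For any $r>0$,
\begin{align*}
\psi(\lambda r)\le\psi(\lambda r)+\psi((2-\lambda)r)=2\psi(r)+\log\frac{u^2}{2u-1}\le2\psi(r)+\frac{(u-1)^2}{2u-1}\le2\psi(r)+6\psi(u),
\end{align*}
where the last step uses $\psi(u)\ge(u-1)^2/(2\max\{1,u\})$. As $(1-\pi_1)/\pi_1\le K^2\pi_2$, we obtain
\begin{align*}
\Reg_T(f)&\le H+2\sum_{a\ge2}Q_a+6K^2\pi_2Q_1+C\\
&\le\frac{(K-1)\log T}I-\zeta\ell_2+3\gamma vK^2\pi_2\log T+C\log\log T .
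\end{align*}
Finally $\pi_2\log T=\pi_2\ell_2+\pi_2\log T_2\le c_0\ell_2+1$, which gives \eqref{eq:worst}.
\end{proof}

The two terms of \eqref{eq:instance} describe two periods. Until time $1/\pi_a$, cell $a$ is sampled mainly because of its boost, at a cost of $1/I$ per unit of $\log t$. Afterwards proportional sampling takes over and the rate falls to about $v_a/2$, which is less than half of $1/I$. The ratio $Z_{\max}/Z_{\min}$, whose square root can multiply the bound of \citet{lu}, enters only through an additive logarithm.

Daisee does not have such a uniform guarantee. Take $K=2$, $f=g_1$ and a common variance factor $\tau^2>0$. With $N$ draws from the empty cell so far, Daisee gives that cell probability at least $cN^{-1/2}$, where $c=c(\tau)>0$. By Jensen's inequality, the expected number $x$ of such draws after initialisation satisfies $x\ge c(T-2)(1+x)^{-1/2}$. Since $R_t\ge q_{2t}$, its regret is $\Omega(T^{2/3})$ on a target that lies in every class $\F_\theta(\rho)$.

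\subsection{A bound on the overall ESS}

When $\theta<\infty$, a light cell may have a very low ESS, and its mass can stay hidden for a long time. Put $b=\rho^{-\theta}-1$, so that the class is described by $\sum_a\pi_a(\rho_a^{-\theta}-1)\le b$. Define
\begin{align*}
\nu=\theta\Big(\frac{bT\log K}{e^\theta K}\Big)^{\frac1{1+\theta}},\qquad
\Lambda_\theta=\Big(1+\frac1\theta\Big)K\nu=(1+\theta)\Big(\frac Ke\Big)^{\frac\theta{1+\theta}}(bT\log K)^{\frac1{1+\theta}} .
\end{align*}
These values have a simple interpretation. A cell whose weight is non-zero with probability $p$ can hold a mass of about $bp^\theta$, and $\nu$ draws miss it with probability about $e^{-p\nu}$. The product is at most $b(\theta/(e\nu))^\theta$. A unit of missed mass costs about $\log K$ per iteration, because the probability set aside for it must be shared among $K$ cells. Our $\nu$ minimises the sum of this cost and the cost $K\nu$ of the draws, and it satisfies
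\begin{align}
bT\log K\,\Big(\frac\theta{e\nu}\Big)^\theta=\frac{K\nu}\theta .
\label{eq:balance}
\end{align}

\begin{theorem}\label{thm:mean}
Let $0<\theta<\infty$ and $T\ge K^2$. Set $\varepsilon=1/(2+\log K)$, and run Posee with $\delta(n)=\varepsilon/K$ for $n<\lceil\nu\rceil$ and $\delta(n)=\varepsilon\min\{1/K,\nu/T\}$ otherwise. Then $\sup_{f\in\F_\theta(\rho)}\Reg_T(f)\le C\Lambda_\theta$ for a constant $C=C(\theta,\rho)$. As $K\to\infty$, uniformly in $T\ge K^2$,
\begin{align*}
\sup_{f\in\F_\theta(\rho)}\Reg_T(f)\le(1+o(1))\Lambda_\theta .
\end{align*}
\end{theorem}
The proof again starts from \eqref{eq:decomp} and is given in Appendix~\ref{app:mean}.

\section{Lower Bounds}

In this section a \emph{sampler} is any rule, possibly randomised, that chooses a density $q_t$ from the past observations $(x_s,f(x_s))_{s<t}$ and then draws $x_t\sim q_t$. It may depend on $T$, $\theta$ and $\rho$, and $q_t$ need not be a mixture of the $g_a$. We write $q_{at}=\int_{\X_a}q_t$.

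We use the following random targets. Fix $p\in(0,1)$, $\mu>0$ and a large integer $J$. Cut each cell $a\ge2$ into $J$ pieces of equal $g_a$-probability. Let $E_a$ be the union of $\lceil pJ\rceil$ of these pieces, chosen uniformly and independently for each cell. With $p_J=\lceil pJ\rceil/J$, define for $S\subseteq\{2,\ldots,K\}$
\begin{align*}
f_S=g_1+\frac\mu{p_J}\sum_{a\in S}g_a\one_{E_a}.
\end{align*}
A cell $a\in S$ has $\pi_a=\mu/(1+\mu|S|)$ and $\rho_a=p_J\ge p$. All other cells have $\rho_a=1$. Let $\EE_S$ average over the sets $E_a$ and a run on $f_S$, and put
\begin{align*}
G_a(S)=\EE_S\sum_{t\le T}d(\pi_a,q_{at}),\qquad d(x,y)=x\log\frac xy-x+y\ge0 .
\end{align*}
For $a\notin S\cup\{1\}$ we have $d(\pi_a,q_{at})=q_{at}$, so $G_a(S)\in[0,T]$ is the expected number of draws in $\X_a$.

\begin{lemma}\label{lem:lower}
For every sampler and every $S$, the following hold.
\begin{enumerate}
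\item[(i)] $\EE_S\sum_{t\le T}R_t\ge\sum_{a\ge2}G_a(S)-\xi_J$, where $\xi_J\geq0$ depends only on $J,p,T$ and tends to $0$ as $J\to\infty$.
\item[(ii)] Let $J>T$ be large enough that $\bar p_J:=\lceil pJ\rceil/(J-T)<1$. For $a\notin S\cup\{1\}$ and $B\ge1$,
\begin{align*}
G_a(S\cup\{a\})\ge\frac{T\mu\log B}{1+\mu(|S|+1)}\,(1-\bar p_J)^{G_a(S)}-B\,G_a(S).
\end{align*}
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We may assume that $q_{at}>0$ almost surely whenever $\pi_a>0$, as the regret is otherwise infinite. Let $\pi^a$ and $h_{at}$ be the densities $\pi$ and $q_t$ conditioned on $\X_a$. Then
\begin{align*}
R_t=\sum_ad(\pi_a,q_{at})+\sum_{a\in S\cup\{1\}}\pi_a\int\pi^a\log\frac{g_a}{h_{at}} .
\end{align*}
For $a=1$ the integral is $\KL(g_1\|h_{1t})\ge0$. For $a\in S$, condition on the information available when $q_t$ is chosen, and let $\bar\pi^a$ be the conditional mean of $\pi^a$. The conditional mean of the integral is
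\begin{align*}
\KL(\bar\pi^a\|h_{at})-\KL(\bar\pi^a\|g_a)\ge-\KL(\bar\pi^a\|g_a).
\end{align*}
All that the past reveals about $E_a$ is whether it contains each of at most $T$ visited pieces. Thus $\bar\pi^a/g_a\le J/(J-T)$ on the unvisited pieces. On the visited pieces the ratio is at most $1/p$, and their $\bar\pi^a$-probability is at most $T/(pJ)$. Hence $\KL(\bar\pi^a\|g_a)\le\log\frac J{J-T}+\frac T{pJ}\log\frac1p$, and we take $\xi_J$ to be $T$ times this bound.

(ii) Run the sampler on $f_S$ and on $f_{S\cup\{a\}}$ with the same random sets and the same random numbers. The first run is independent of $E_a$. Let $N$ be the number of its draws in $\X_a$. The two runs coincide if none of these draws lies in $E_a$, which has conditional probability at least $(1-\bar p_J)^N$ given the first run. With $\pi'=\mu/(1+\mu(|S|+1))$, it follows that
\begin{align*}
G_a(S\cup\{a\})\ge\EE_S\Big[(1-\bar p_J)^N\sum_{t\le T}d(\pi',q_{at})\Big].
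\end{align*}
The inequality $d(\pi',Bq)\ge0$ implies $d(\pi',q)\ge\pi'\log B-Bq$. Substitute this, use $\EE_S\sum_tq_{at}=\EE_S[N]=G_a(S)$, and apply Jensen's inequality to $(1-\bar p_J)^N$.
\end{proof}

\begin{theorem}\label{thm:lower}
The following bounds hold uniformly over all samplers.
\begin{enumerate}
\item[(a)] For $T\ge16$ and a constant $C=C(K,\rho)$,
\begin{align*}
\sup_{f\in\F_\infty(\rho)}\Reg_T(f)\ge\frac{K-1}I\,(\log T-\log\log T)-C .
\end{align*}
\item[(b)] For $0<\theta<\infty$ there are $c>0$ and $T_0$, depending only on $\theta$ and $\rho$, such that $\sup_{f\in\F_\theta(\rho)}\Reg_T(f)\ge c\Lambda_\theta$ whenever $T\ge\max\{K^2,T_0\}$. As $K\to\infty$, uniformly in $T\ge K^2$,
\begin{align*}
\sup_{f\in\F_\theta(\rho)}\Reg_T(f)\ge(1-o(1))\Lambda_\theta .
\end{align*}
\end{enumerate}
\end{theorem}
\begin{proof}
Let $W$ denote the worst-case regret of the sampler on the class in question.

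(a) Take $p=\rho$ and $\mu=1$. Then $f_\emptyset$ and all realisations of $f_{\{a\}}$ lie in $\F_\infty(\rho)$. The numbers $x_a=G_a(\emptyset)$ do not depend on $J$. Applying Lemma~\ref{lem:lower} with $B=e$ and letting $J\to\infty$ gives
\begin{align}
W\ge\Reg_T(f_\emptyset)\ge\sum_{a\ge2}x_a,\qquad W\ge\frac T2e^{-Ix_a}-e\,x_a\quad\text{for each }a\ge2 .
\label{eq:twopoint}
\end{align}
We may assume $W\le(K-1)(\log T)/I$. Then $e^{-Ix_a}\le2(1+e)W/T\le C(\log T)/T$ for each $a\ge2$. Take logarithms and sum over $a$.

(b) For $T\ge\max\{K^2,T_0\}$ with $T_0$ large enough, $p:=\theta/\nu$ is at most $\frac12$. Fix an integer $m\ge1$ and put $\mu=bp^\theta/m$. If $|S|\le m$ then $f_S\in\F_\theta(\rho)$, because $\sum_a\pi_a(\rho_a^{-\theta}-1)\le m\mu p^{-\theta}=b$.

Let $S$ contain each $a\ge2$ independently with probability $w$, and write $S_a=S\setminus\{a\}$. By Lemma~\ref{lem:lower}(i) and $G_a\ge0$,
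\begin{align*}
W+\xi_J&\ge\sum_{a\ge2}\EE\big[\one\{|S|\le m\}\,G_a(S)\big]\\
&\ge\sum_{a\ge2}\EE\Big[\one\{|S_a|<m\}\big((1-w)G_a(S_a)+wG_a(S_a\cup\{a\})\big)\Big].
\end{align*}
Apply Lemma~\ref{lem:lower}(ii), minimise over the value $x=G_a(S_a)\in[0,T]$, and let $J\to\infty$. This gives
\begin{align}
W\ge(K-1)\,\Prob\big(\mathrm{Bin}(K-2,w)<m\big)\,\min_{0\le x\le T}\big\{(1-w-wB)x+A(1-p)^x\big\},
\label{eq:master}
\end{align}
where, by \eqref{eq:balance},
\begin{align*}
A=\frac{wT\mu\log B}{1+bp^\theta}=\frac{wK}m\cdot\frac{\log B}{\log K}\cdot\frac1{1+bp^\theta}\cdot\frac{e^\theta}p .
\end{align*}

For the first claim take $m=1$, $w=1/(4K)$ and $B=K$. The probability in \eqref{eq:master} is at least $\frac34$, the coefficient of $x$ is at least $\frac58$, and $A\ge1/(4(1+b)p)$. Either $x\ge1/p$ or $(1-p)^x\ge\frac14$. So $W$ is at least a constant multiple of $K/p=\Lambda_\theta/(1+\theta)$.

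For the second claim fix $\eta\in(0,1)$, and take $m=\lceil\log K\rceil$, $w=(1-\eta)m/K$ and $B=\eta/w$. As $K\to\infty$, the probability in \eqref{eq:master} tends to $1$ by Chebyshev's inequality. Also $\log B/\log K\to1$, and $p\to0$ uniformly in $T\ge K^2$. With $\iota=-\log(1-p)=(1+o(1))p$, the minimum in \eqref{eq:master} is at least
\begin{align*}
(1-\eta-o(1))\min_{x\in\mathbb R}\Big\{x+\frac{e^\theta}pe^{-\iota x}\Big\}=(1-\eta-o(1))\,\frac{1+\theta+\log(\iota/p)}\iota .
\end{align*}
Thus $W\ge(1-\eta-o(1))\Lambda_\theta$, and $\eta$ is arbitrary.
\end{proof}

Theorems \ref{thm:cell}--\ref{thm:lower} together give the table in the introduction. The hard targets in (b) hide their mass in about $\log K$ cells. This is enough that finding one of them does not end the search, and few enough that missing one still costs $(1-o(1))\log K$ per unit of mass. The construction has three further consequences.

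\textbf{Light tails do not help when $\theta\ge1$.} The local weights are at most $1/\rho$ in (a), and at most $\max\{1,b\}$ in (b) if $\theta\ge1$. The same lower bounds therefore hold for a sampler that is given these bounds on the weights.

\textbf{The threshold must be known.} Suppose a sampler has regret at most $A_0\log T$ on the single target $f_\emptyset$. Then some $x_a$ is at most $A_0(\log T)/(K-1)$. By \eqref{eq:twopoint}, its worst-case regret on $\F_\infty(\rho)$ is at least $\frac12T^{1-A_0I/(K-1)}-eA_0\log T$. As $I\to0$ when $\rho\to0$, no sampler has $\OO(\log T)$ worst-case regret on all these classes at once.

\textbf{A KL promise is much weaker than an ESS promise.} \citet{chatterjee} show that, under a concentration condition, $\KL(\pi\|q)$ governs the sample size needed by a fixed proposal. One might therefore assume only that $\KL(\pi\|q^*)\le D$ for some $D>0$. With $p=1/T$ and $\mu=D/\log T$, both $f_\emptyset$ and $f_{\{2\}}$ satisfy this. Since $(1-p)^T\ge\frac14$, Lemma~\ref{lem:lower} with $B=e$ gives $(1+e)W\ge T\mu/(4(1+\mu))$. The minimax regret under this promise is thus $\Omega(T/\log T)$.

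\section{Hierarchical Samplers}

Theorem~\ref{thm:lower} allows arbitrary proposals, so splitting the given cells, as HiDaisee does, cannot improve the worst-case constants. A hierarchical sampler usually faces a harder problem, because it has to find a good partition as well. Take $\X=[0,1)$ with uniform local proposals, and call a partition \emph{dyadic} if it is obtained by repeatedly halving intervals.

\begin{corollary}
Suppose a sampler is told only that some dyadic partition with $K$ cells has ESS fraction at least $\rho$ in every cell. For each $T\ge16$ there are a target and such a partition for which its regret, relative to the optimal proposal on that partition, is at least
\begin{align*}
\frac{2^{K-2}}I\,(\log T-\log\log T)-C(K,\rho).
\end{align*}
\end{corollary}
\begin{proof}
Consider the partition consisting of $\X_1=[0,\frac12)$ and the $2^{K-2}$ dyadic intervals of length $2^{-(K-1)}$ in $[\frac12,1)$. Applied to this partition, the proof of Theorem~\ref{thm:lower}(a) gives the stated bound using only the targets $f_\emptyset$ and $f_{\{a\}}$. Halving $K-1$ times along the path to $\X_a$ produces a dyadic partition with $K$ cells, two of which are $\X_1$ and $\X_a$. For both $f_\emptyset$ and $f_{\{a\}}$, it has the same $q^*$ as the fine partition and meets the ESS bound in every cell.
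\end{proof}

By Theorem~\ref{thm:cell}, a sampler that is given the partition achieves the coefficient $(K-1)/I$. The cost of not knowing the partition is therefore exponential in $K$, and it remains in the leading term as $T\to\infty$.

\section{Conclusions}

We have determined the minimax regret of partition-based AIS under ESS conditions, with sharp leading constants. A guarantee for every cell gives logarithmic regret uniformly over the cell masses, while the same guarantee for the whole proposal gives regret of order $\sqrt{KT\log K}$. This gives a reason to control the ESS even in cells of small mass. Our results are theoretical, and we have not evaluated Posee empirically. For finite $\theta$ we have identified the constant only for large $K$ and a known horizon, and it would be interesting to remove either restriction. Other open questions are a matching upper bound for unknown partitions and the corresponding constants for $\alpha$-divergence losses.

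\appendix

\section{Maximal and Concentration Inequalities}\label{app:conc}

The following lemma combines the maximal inequalities of \citet{doob} with the moment comparison of \citet{bennett}.

\begin{lemma}\label{lem:conc}
Let $r_k$ be the average of the first $k$ terms of an iid non-negative sequence with mean $1$ and second moment $1/\rho_0=1+v_0$. For every $n\ge1$:
\begin{enumerate}
\item[(i)] $\EE\sup_{k\ge n}(r_k-1)^2\le4v_0/n$.
\item[(ii)] $\EE\sup_{k\ge n}r_k\le2+2\log(2+v_0/n)$.
\item[(iii)] For $x,s>0$, $\Prob(\exists k\ge n:r_k\le x)\le e^{s\rho_0nx}(1-\rho_0+\rho_0e^{-s})^n$. For $0<x<1$ the probability is therefore at most $e^{-\kappa(x)\rho_0n}$, where $\kappa(x)=1-x+x\log x>0$.
\end{enumerate}
The bounds in (iii) hold trivially for $n=0$.
\end{lemma}
\begin{proof}
The sequence $(r_k)_{k\ge n}$ is a reverse martingale, so (i) is Doob's $L^2$ inequality. His $L\log L$ inequality gives $\EE\sup_{k\ge n}r_k\le\frac e{e-1}(1+\EE[r_n\log^+r_n])$. Jensen's inequality under the law tilted by $r_n$ gives $\EE[r_n\log(1+r_n)]\le\log(1+\EE[r_n^2])$, and (ii) follows.

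For (iii), let $P$ be the polynomial of degree at most two that agrees with $e^{-su}$ at $u=0$ and is tangent to it at $u=1$. The third derivative of $e^{-su}$ is negative, so the interpolation remainder formula shows that $e^{-su}\le P(u)$ for $u\ge0$. The variable $\rho_0r_1$ has the same first two moments as a $\mathrm{Bernoulli}(\rho_0)$ variable. Hence
\begin{align*}
\EE[e^{-s\rho_0r_1}]\le\EE[P(\rho_0r_1)]=1-\rho_0+\rho_0e^{-s}.
\end{align*}
Now apply the maximal inequality to the reverse submartingale $(e^{-s\rho_0nr_k})_{k\ge n}$. For the last claim take $s=\log(1/x)$.
\end{proof}

\section{Proof of Theorem \ref{thm:mean}}\label{app:mean}

Fix $\eta\in(0,\frac12]$, which is used only in the analysis. Constants $c,C>0$ depend only on $\theta,\rho,\eta$. Put $n_*=\lceil\nu\rceil$, and let $\delta_\infty$ be the value of $\delta(n)$ for $n\ge n_*$. From $T\ge K^2$ we get
\begin{align}
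\nu\ge c\,T^{\frac1{2+2\theta}}\ge c\,K^{\frac1{1+\theta}},\qquad K\nu\le CT,\qquad \frac{c\,\varepsilon\nu}T\le\delta_\infty\le\frac{\varepsilon\nu}T .
\label{eq:sizes}
\end{align}
We bound $H$ in \eqref{eq:decomp}, and then split $\sum_aQ_a$ into three parts according to $n$ and $r_{a,n}$.

\textbf{Bounding $H$.} We have $D_t\le\varepsilon$. By Lemma~\ref{lem:wait}, each count $n<n_*$ of each cell contributes at most $1$ to $\EE\sum_tD_t$. The other counts contribute at most $KT\delta_\infty$ in total. Thus
\begin{align}
H\le(1+\varepsilon)K(n_*+\varepsilon\nu).
\label{eq:b0}
\end{align}

\textbf{Counts $n<n_*$.} Use \eqref{eq:psi} for $r_{a,n}\le\frac12$, and $\psi(r)\le|r-1|$ for $r>\frac12$. This gives $\psi(\tilde r_{a,n})\le2\log(5K/\varepsilon)\,|r_{a,n}-1|$. Let $\beta=\min\{\theta,\frac12\}$. For $n\ge1$,
\begin{align*}
\sum_a\pi_a\EE|r_{a,n}-1|\le\sum_a\pi_a\min\{2,(\rho_an)^{-1/2}\}\le2\sum_a\pi_a(\rho_an)^{-\beta}\le2(\rho n)^{-\beta},
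\end{align*}
and for $n=0$ the left side equals $1$. Since $\EE[L_{a,n}\mid\Y]\le K/\varepsilon$, these counts contribute at most
\begin{align}
C\,\frac K\varepsilon\log\Big(\frac{5K}\varepsilon\Big)\,n_*^{1-\beta}\le CK\nu\,\frac{(\log K)^2}{\nu^\beta}.
\label{eq:b1}
\end{align}

\textbf{Counts $n\ge n_*$ with $r_{a,n}\le\eta$.} Write $\kappa=\kappa(\eta)$. By \eqref{eq:psi}, Lemma~\ref{lem:conc}(iii) and $\sum_nL_{a,n}=T$, the contribution is at most
\begin{align*}
T\sum_a\pi_a\,e^{-\kappa\rho_a\nu}\log^+\frac{5\pi_a}{\delta_\infty}.
\end{align*}
By \eqref{eq:sizes}, the cells with $\rho_a>\eta$ give at most $Te^{-\kappa\eta\nu}\log(5/\delta_\infty)\le C$. For the other cells put $b_a=\pi_a\rho_a^{-\theta}$ and $y_a=\rho_a\nu$. The constraint defining $\F_\theta(\rho)$ implies that these $b_a$ sum to at most $b/(1-\eta^\theta)$. Moreover $\pi_a=b_ay_a^\theta\nu^{-\theta}$, so
\begin{align*}
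\frac{5\pi_a}{\delta_\infty}\le\frac{C\,T\,y_a^\theta}{\varepsilon\nu^{1+\theta}}\le\frac{CKy_a^\theta}{\varepsilon\log K}\le CKy_a^\theta .
\end{align*}
We have $\sup_{y>0}y^\theta e^{-\kappa y}=(\theta/(e\kappa))^\theta$, and $y^\theta e^{-\kappa y}\log^+(Cy^\theta)$ is bounded. By \eqref{eq:balance}, the contribution of this part is therefore at most
\begin{align}
C+\frac{bT}{(1-\eta^\theta)\nu^\theta}\Big[\Big(\frac\theta{e\kappa}\Big)^\theta\log K+C\Big]
\le C+\frac{K\nu}\theta\Big[\frac{\kappa^{-\theta}}{1-\eta^\theta}+\frac C{\log K}\Big].
\label{eq:b2}
\end{align}

\textbf{Counts $n\ge n_*$ with $r_{a,n}>\eta$.} Here $\psi(\tilde r_{a,n})\le C\min\{r_{a,n},(r_{a,n}-1)^2\}$. If $v_a\ge n_*$, Lemma~\ref{lem:conc}(ii) bounds the contribution of cell $a$ by
\begin{align*}
CT\pi_a\,\EE\sup_{k\ge n_*}r_{a,k}\le CT\pi_a(v_a/n_*)^\theta .
\end{align*}
Suppose instead that $v_a<n_*$. By Lemma~\ref{lem:wait}, $\pi_a\EE[L_{a,n}\mid\Y_a]\le C$ on $\{r_{a,n}>\eta\}$, so each count $n_*\le n\le T\pi_a$ contributes at most $Cv_a/n$. By Lemma~\ref{lem:conc}(i), the remaining counts contribute at most $CT\pi_av_a/\max\{n_*,T\pi_a\}$. The total for cell $a$ is then at most
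\begin{align*}
Cv_a\Big(\frac{T\pi_a}{n_*}\Big)^{\frac1{1+\theta}}\le C\,(T\pi_av_a^\theta)^{\frac1{1+\theta}} .
\end{align*}
Now $\sum_a\pi_av_a^\theta\le\rho^{-\theta}$. Summing over cells, with H\"older's inequality in the second case, bounds this part by
\begin{align}
CT\nu^{-\theta}+CK^{\frac\theta{1+\theta}}T^{\frac1{1+\theta}}\le\frac{CK\nu}{(\log K)^{1/(1+\theta)}} .
\label{eq:b3}
\end{align}

By \eqref{eq:sizes}, each of \eqref{eq:b0}--\eqref{eq:b3} is at most $CK\nu$. Taking $\eta=\frac12$ proves the first claim. As $K\to\infty$, their sum is at most
\begin{align*}
K\nu\Big(1+\frac{\kappa(\eta)^{-\theta}}{\theta(1-\eta^\theta)}+o(1)\Big),
\end{align*}
uniformly in $f\in\F_\theta(\rho)$ and $T\ge K^2$. Since $\kappa(\eta)\to1$ as $\eta\to0$, the second claim follows. \qed

\end{document}
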